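# Active Depth Estimation: A Short Convergence Proof under a Corrected Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving camera can recover the depth of a point feature by means of a nonlinear observer. Rodrigues, Miraldo, Dimarogonas, and Aguiar stated that one such observer converges when the camera velocities and accelerations are bounded, two sign constraints hold, and an excitation signal $\sigma$ is always positive. Taken literally, this statement is false, because $\sigma$ may fade. This paper gives a short proof of the theorem with that one hypothesis corrected: the time average of $\sigma$ must not tend to zero, which is the case whenever $\sigma$ is bounded away from zero. After the usual Lyapunov computation and a one-line growth bound, the proof differentiates one auxiliary function and takes averages. It needs no Barbalat lemma, no second derivatives, and no assumption that the image coordinates are bounded. A supplementary argument shows that the standard persistency of excitation condition may replace the average condition.

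## I. INTRODUCTION

Incremental Structure-from-Motion (SfM) estimates the depth of a tracked point from its image coordinates and the known velocity of the camera. Whether the estimate converges depends on how the camera moves, so an active scheme needs conditions on the motion that guarantee convergence. For the observers in [1]–[4], the error dynamics resemble those of adaptive control, and the available analyses can be grouped into indirect and direct ones.

Indirect analyses invoke a stability theorem for linear time-varying systems under persistency of excitation (PE), such as [5], and treat the depth dynamics as a perturbation. This is the route of [2]–[4]. Conditions weaker than PE for linear adaptive systems are studied in [6], and time averages are used for that purpose in [7].

Direct analyses work with a Lyapunov function whose derivative is only semidefinite. One option is to add auxiliary functions, as in Matrosov's method [8], or to combine them into a strict Lyapunov function, as in [9], [10]. The usual auxiliary function is the product of the output error, the regressor, and the parameter error, and it calls for bounds on the regressor and its derivative. In depth estimation the regressor depends on the image coordinates, which are commonly assumed to be bounded (see, e.g., [11]).

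The other direct option is Barbalat's lemma. The authors of [1] use it for their main result, Theorem 1, which assumes two sign constraints and $\sigma>0$, but no bound on the image coordinates. They estimate the second derivatives of the Lyapunov function and of the feature error, and pass to the limit twice. Their convergence argument treats only the case in which both sign constraints hold with equality. Its last step also needs $\sigma\not\to0$, which does not follow from $\sigma>0$.

In this paper, we show by an example that the hypothesis $\sigma>0$ is insufficient, so the theorem cannot be proved exactly as printed. We prove it with this hypothesis replaced by a positive upper time average of $\sigma$. No other hypothesis is strengthened, and all motions allowed by the sign constraints are treated at once. The Lyapunov function is that of [1], and the idea of a cross term is classical [8]–[10]. Our contribution is a cross term that does not contain the image coordinates, together with an averaging argument that finishes the proof in a few lines.

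Section II fixes the notation and recalls the observer. Section III contains the theorem and its complete proof. Section IV gives the counterexample and treats two other ways of correcting the hypothesis, and Sec. V concludes.

## II. PRELIMINARIES

This section collects the notation and the model.

### A. Notation

Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and the initial time is $0$. We write $f=O(h)$ if $|f(t)|\le c\,h(t)$ for all $t\ge0$, where $c$ may depend on the gains and on the trajectory. The *upper mean* of a signal $f\ge0$ is

$$
\langle f\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tf\,dt .
$$

It is monotone and subadditive, and it satisfies

$$
\langle f\rangle^2\le\langle f^2\rangle,
\qquad
\int_0^\infty f\,dt<\infty\ \Longrightarrow\ \langle(1+t)f\rangle=0. \tag{1}
$$

The first property is the Cauchy–Schwarz inequality. The second follows by dominated convergence, since $(1+t)/T$ is at most $2$ on $[0,T]$ for $T\ge1$ and tends to $0$ for each fixed $t$.

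### B. Background

A static point with coordinates $[X,Y,Z]^T$ in the camera frame has projection $\mathbf s=[x,y]^T=[X/Z,Y/Z]^T$ and inverse depth $\chi=1/Z$. Let the continuous signals $\mathbf v=[v_x,v_y,v_z]^T$ and $\mathbf w$ be the linear and angular velocities of the camera. Then

$$
\begin{cases}
\dot{\mathbf s}=J_v\mathbf v\chi+J_w\mathbf w\\
\dot\chi=J_q\mathbf v\chi^2+J_l\mathbf w\chi
\end{cases} \tag{2}
$$

with $J_q=[0,0,1]$, $J_l=[y,-x,0]$, and

$$
J_v=\begin{bmatrix}-1&0&x\\0&-1&y\end{bmatrix},\qquad
J_w=\begin{bmatrix}xy&-(1+x^2)&y\\1+y^2&-xy&-x\end{bmatrix}.
$$

The estimator of [1], which is adapted from [3], is

$$
\begin{cases}
\dot{\hat{\mathbf s}}=J_v\mathbf v\hat\chi+J_w\mathbf w+k_s\tilde{\mathbf s}\\
\dot{\hat\chi}=J_q\mathbf v\hat\chi^2+J_l\mathbf w\hat\chi+k_\chi(J_v\mathbf v)^T\tilde{\mathbf s}
\end{cases} \tag{3}
$$

where $k_s,k_\chi>0$ and the errors are $\tilde{\mathbf s}=\mathbf s-\hat{\mathbf s}$ and $\tilde\chi=\chi-\hat\chi$. Define

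$$
\mathbf u:=-[v_x,v_y]^T,\quad
\mathbf g:=J_v\mathbf v=\mathbf u+v_z\mathbf s,\quad
\sigma:=\|\mathbf g\|,\quad
a:=-v_z(\chi+\hat\chi)-J_l\mathbf w .
$$

Subtracting (3) from (2) gives

$$
\dot{\tilde{\mathbf s}}=\mathbf g\tilde\chi-k_s\tilde{\mathbf s},
\qquad
\dot{\tilde\chi}=-a\tilde\chi-k_\chi\mathbf g^T\tilde{\mathbf s}. \tag{4}
$$

## III. CONVERGENCE OF THE ESTIMATOR

This section proves the main result. As in [1], the point is never behind the camera.

**Assumption 1.** $\chi(t)\ge0$ for all $t\ge0$.

**Theorem 1.** *Let (2) and (3) evolve under Assumption 1, with $\mathbf v$ and $\dot{\mathbf v}$ bounded. Suppose that, for all $t\ge0$,*

1. *$J_l\mathbf w\le0$;*
2. *$J_q\mathbf v\le0$ if $\hat\chi>0$, and $J_q\mathbf v=0$ otherwise.*

*Then $(\tilde{\mathbf s},\tilde\chi)=\mathbf 0$ is stable. The estimation error tends to zero, whatever its initial value, if in addition*

3. *$\langle\sigma\rangle>0$.*

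*In particular, it tends to zero if $\sigma^2=(xv_z-v_x)^2+(yv_z-v_y)^2$ is bounded away from zero.*

*Proof.* Take the Lyapunov function of [1] and differentiate it along (4):

$$
V=\frac12\|\tilde{\mathbf s}\|^2+\frac{\tilde\chi^2}{2k_\chi},
\qquad
D:=-\dot V=k_s\|\tilde{\mathbf s}\|^2+\frac{a\tilde\chi^2}{k_\chi}.
$$

Whenever $v_z\ne0$, constraint 2 gives $v_z<0$ and $\hat\chi>0$, so that $\chi+\hat\chi\ge|\tilde\chi|$. With constraint 1, this shows that $a\ge|v_z\tilde\chi|$ at all times. Hence $V$ is nonincreasing, which proves stability. Moreover, $V$ has a limit $V_\infty\ge0$, the errors are bounded, $D$ is integrable, and

$$
\|\tilde{\mathbf s}\|^2+a\tilde\chi^2+|v_z\tilde\chi^3|=O(D). \tag{5}
$$

The constraints also give $\dot\chi\le0$, and then by (2)

$$
\mathbf s^T\dot{\mathbf s}
=\chi\,(\mathbf s^T\mathbf u+v_z\|\mathbf s\|^2)+(1+\|\mathbf s\|^2)J_l\mathbf w
\le\chi(0)\|\mathbf u\|\|\mathbf s\|. \tag{6}
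$$

Thus $\rho:=\sqrt{1+\|\mathbf s\|^2}$ satisfies $\dot\rho\le\chi(0)\|\mathbf u\|$, so $\rho=O(1+t)$. By (1) and (5), the signal $r:=\|\tilde{\mathbf s}\|+\rho D$ has $\langle r\rangle=0$.

Now differentiate the bounded function $\tilde\chi^3\mathbf u^T\tilde{\mathbf s}$:

$$
\begin{aligned}
\frac{d}{dt}\big(\tilde\chi^3\mathbf u^T\tilde{\mathbf s}\big)
={}&\tilde\chi^4\|\mathbf u\|^2
+v_z\tilde\chi^4\,\mathbf u^T\mathbf s
+\tilde\chi^3(\dot{\mathbf u}-k_s\mathbf u)^T\tilde{\mathbf s}\\
&-3\tilde\chi^2(\mathbf u^T\tilde{\mathbf s})(a\tilde\chi+k_\chi\mathbf g^T\tilde{\mathbf s}).
\end{aligned} \tag{7}
$$

By (5) and $\sigma=O(\rho)$, every term on the right except the first is $O(r)$. The average of the left-hand side over $[0,T]$ tends to zero. Therefore $\langle\tilde\chi^4\|\mathbf u\|^2\rangle=0$, and so $\langle\tilde\chi^2\|\mathbf u\|\rangle=0$ by (1).

Finally, $V^2=O(\tilde\chi^4+\|\tilde{\mathbf s}\|^2)$ and $\sigma\le\|\mathbf u\|+|v_z|\rho$. Multiplying these bounds and using (5) gives

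$$
V_\infty^2\,\sigma\le V^2\sigma=O\big(\tilde\chi^2\|\mathbf u\|+r\big).
$$

The right-hand side has upper mean zero, so $\langle\sigma\rangle>0$ forces $V_\infty=0$. ∎

Two choices keep the proof short. The classical cross term is $\tilde\chi\,\mathbf g^T\tilde{\mathbf s}$, and replacing $\mathbf g$ by $\mathbf u$ means that $J_v$ is never differentiated. Replacing $\tilde\chi$ by $\tilde\chi^3$ lets the dissipation $D$ absorb the terms containing $a$ and $v_z$. As a result, the bounds on $\mathbf w$ and $\dot{\mathbf w}$ assumed in [1] are not needed. If the feature is known to stay in a bounded field of view, then $\rho$ is bounded and (6) can be omitted as well.

## IV. OTHER EXCITATION CONDITIONS

Nothing in this section is needed for Theorem 1. We first show that the condition printed in [1] had to be changed, and then that two other natural corrections also work.

### A. Case: $\sigma>0$ for all $t\ge0$

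Theorem 1 of [1] has $\sigma^2>0$ in place of constraint 3, and assumes that $\mathbf v$, $\mathbf w$, and their derivatives are bounded.

**Proposition 1.** *For any gains, there are trajectories with bounded $\mathbf s$ and arbitrarily small initial error that satisfy all the hypotheses of [1, Theorem 1], and along which $\tilde\chi\not\to0$.*

*Proof.* Let $\chi(0)>0$, $\tilde{\mathbf s}(0)=\mathbf 0$, and $\tilde\chi(0)\ne0$, and apply

$$
\mathbf w=\mathbf 0,\qquad \mathbf v=\frac{e^{-t}}{2\sqrt{k_\chi}}\,[1,0,0]^T .
$$

The inputs and their derivatives are bounded, constraints 1 and 2 hold with equality, and $\sigma=e^{-t}/(2\sqrt{k_\chi})>0$. The depth is constant and $\|\dot{\mathbf s}\|=\chi\sigma$ is integrable, so $\mathbf s$ is bounded. From $V\le V(0)$ we get $\|\tilde{\mathbf s}\|\le|\tilde\chi(0)|/\sqrt{k_\chi}$. Since $a=0$, (4) gives $|\dot{\tilde\chi}|\le\frac12e^{-t}|\tilde\chi(0)|$. Hence $|\tilde\chi(t)|\ge\frac12|\tilde\chi(0)|$ for all $t$. ∎

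The active strategies designed in [1] impose $v_z=0$ and $\|\mathbf v\|=v_{\max}$. They therefore have $\sigma\equiv v_{\max}$ and satisfy constraint 3.

### B. Case: $\sigma\not\to0$, with $\mathbf g$ and $\dot{\mathbf g}$ bounded

The argument in [1] relies on $\sigma\not\to0$ and is carried out for $v_z\equiv0$. In that case $\mathbf g=\mathbf u$, so $\mathbf g$ and $\dot{\mathbf g}$ are bounded. By (2), they are also bounded when $\mathbf s$ and $\mathbf w$ are. Here and in Sec. IV-C we use (7) with a general vector signal $\mathbf n$ in place of $\mathbf u$:

$$
\frac{d}{dt}\big(\tilde\chi^3\mathbf n^T\tilde{\mathbf s}\big)
=\tilde\chi^4\mathbf n^T\mathbf g
+\tilde\chi^3(\dot{\mathbf n}-k_s\mathbf n)^T\tilde{\mathbf s}
-3\tilde\chi^2(\mathbf n^T\tilde{\mathbf s})(a\tilde\chi+k_\chi\mathbf g^T\tilde{\mathbf s}). \tag{8}
$$

**Proposition 2.** *If $\mathbf g$ and $\dot{\mathbf g}$ are bounded, constraint 3 in Theorem 1 can be replaced by $\sigma\not\to0$.*

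*Proof.* Since $\sigma$ is Lipschitz, there are $c,\delta>0$ and times $t_j\to\infty$ such that $\sigma\ge c$ on $I_j=[t_j,t_j+\delta]$. Let $\varphi_j(t)=(t-t_j)(t_j+\delta-t)$ and integrate (8) over $I_j$ with $\mathbf n=\varphi_j\mathbf g$. The boundary terms vanish, so by (5)

$$
\int_{I_j}\varphi_j\,\tilde\chi^4\sigma^2\,dt
=O\Big(\int_{I_j}(\|\tilde{\mathbf s}\|+D)\,dt\Big),
$$

uniformly in $j$. The right-hand side tends to zero because $\|\tilde{\mathbf s}\|^2$ and $D$ are integrable. On these intervals $V_\infty^2=O(\tilde\chi^4\sigma^2+D)$, while $\int_{I_j}\varphi_j\,dt=\delta^3/6$. Hence $V_\infty=0$. ∎

### C. Case: persistency of excitation

The standard PE condition asks for $\tau,\mu>0$ such that

$$
\int_T^{T+\tau}\sigma^2\,dt\ge\mu\qquad\text{for all }T\ge0. \tag{9}
$$

Suppose that $\sigma$ has an upper bound $\bar\sigma$, as it does when $\mathbf s$ is bounded or $v_z\equiv0$. Then (9) gives $\langle\sigma\rangle\ge\mu/(\tau\bar\sigma)$, and Theorem 1 applies directly. An unbounded $\sigma$ could satisfy (9) through thin spikes, and for completeness we cover this possibility too.

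**Proposition 3.** *Constraint 3 in Theorem 1 can be replaced by (9), with no further assumption.*

*Proof.* Suppose that $V_\infty>0$. Then $1=O(\tilde\chi^4+\|\tilde{\mathbf s}\|^2)$, and (5) gives

$$
|v_z|=O(D),\qquad \|\mathbf u\|=O(\tilde\chi^4\|\mathbf u\|+D). \tag{10}
$$

The relation $\langle\tilde\chi^2\|\mathbf u\|\rangle=0$ was proved in Sec. III without constraint 3. With (1) and (10), it yields

$$
\big\langle\|\mathbf u\|+t|v_z|\big\rangle=0. \tag{11}
$$

We first improve the bound on $\rho$. For $0<\varepsilon\le1$, let $\mathbf n=\mathbf u/\sqrt{\varepsilon^2+\|\mathbf u\|^2}$. Then $\|\mathbf n\|\le1$, $\|\dot{\mathbf n}\|\le\|\dot{\mathbf u}\|/\varepsilon$, and $\mathbf n^T\mathbf g\ge\|\mathbf u\|-\varepsilon-|v_z|\rho$. Integrate (8), and use (5), (10), and $\int_0^T\|\tilde{\mathbf s}\|\,dt=O(\sqrt T)$. This gives, uniformly in $\varepsilon$ and $T$,

$$
\int_0^T\|\mathbf u\|\,dt
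=O\Big(1+\varepsilon T+\frac{\sqrt T}{\varepsilon}+\int_0^T\rho D\,dt\Big).
$$

Take $\varepsilon=(1+T)^{-1/4}$. Since $\dot\rho\le\chi(0)\|\mathbf u\|$, we obtain $\rho(T)=O\big((1+T)^{3/4}+\int_0^T\rho D\,dt\big)$. As $D$ is integrable, Gronwall's inequality gives $\rho=O((1+t)^{3/4})$.

Now let $I_j=[j\tau,(j+1)\tau]$ for $j\ge1$, and set $b_j=\int_{I_j}\|\mathbf u\|\,dt$ and $m_j=\int_{I_j}|v_z|\,dt$. Because $v_z$ and $\dot v_z$ are bounded,

$$
\max_{I_j}v_z^2\le\int_{I_j}\big(v_z^2/\tau+2|v_z\dot v_z|\big)\,dt=O(m_j),
$$

and so $\int_{I_j}v_z^2\,dt=O(m_j^{3/2})$. By (9),

$$
\mu\le2\int_{I_j}\big(\|\mathbf u\|^2+\rho^2v_z^2\big)\,dt=O\big(b_j+(jm_j)^{3/2}\big).
$$

Thus $b_j+jm_j$ is bounded away from zero, which contradicts (11). ∎

## V. CONCLUSIONS

The convergence theorem of [1] fails when the excitation is merely positive at each instant. With its other hypotheses unchanged, it holds when the excitation is bounded away from zero, has positive upper mean, or is persistent in the usual sense. In the first two cases, and in the third when the feature stays bounded, the whole proof consists of the Lyapunov computation, the growth bound (6), and the average of the identity (7). Like the statement in [1], the result gives no rate of convergence.

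## REFERENCES

[1] R. T. Rodrigues, P. Miraldo, D. V. Dimarogonas, and A. P. Aguiar, "Active depth estimation: Stability analysis and its applications," arXiv:2003.07137, 2020.

[2] A. De Luca, G. Oriolo, and P. Robuffo Giordano, "Feature depth observation for image-based visual servoing: Theory and experiments," *Int. J. Robotics Research*, vol. 27, no. 10, pp. 1093–1116, 2008.

[3] R. Spica and P. Robuffo Giordano, "A framework for active estimation: Application to structure from motion," in *IEEE Conf. Decision and Control*, 2013, pp. 7647–7653.

[4] R. Spica, P. Robuffo Giordano, and F. Chaumette, "Active structure from motion: Application to point, sphere, and cylinder," *IEEE Trans. Robotics*, vol. 30, no. 6, pp. 1499–1513, 2014.

[5] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control and Optimization*, vol. 15, 1977.

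[6] N. Barabanov and R. Ortega, "On global asymptotic stability of SPR adaptive systems without persistent excitation," in *IEEE Conf. Decision and Control*, 2017.

[7] S. Nikitin, "Generalized persistency of excitation," *Int. J. Mathematics and Mathematical Sciences*, Article ID 69093, 2007.

[8] A. Loría, E. Panteley, D. Popović, and A. R. Teel, "A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems," *IEEE Trans. Automatic Control*, vol. 50, pp. 183–198, 2005. See also arXiv:math/0301335.

[9] F. Mazenc, M. de Queiroz, and M. Malisoff, "Uniform global asymptotic stability of adaptively controlled nonlinear systems via strict Lyapunov functions," in *ASME Dynamic Systems and Control Conf.*, 2008, pp. 67–72.

[10] A. Loría, E. Panteley, and M. Maghenem, "Strict Lyapunov functions for model-reference adaptive control based on the Mazenc construction," in *Congreso Nacional de Control Automático*, 2019, hal-02367914.

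[11] G. Rotithor, D. Trombetta, R. Kamalapurkar, and A. Dani, "Extension of full and reduced order observers for image-based depth estimation using concurrent learning," arXiv:2008.04809, 2020.
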